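# Accelerated First-order Methods for Geodesically Convex Optimization without Geodesics or Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. obtained Nesterov's rates on Riemannian manifolds with no assumption on curvature, at the price of solving an implicit equation in every step. We give an explicit method that attains the rates $O(1/k^2)$ and $\exp(-\Omega(k\sqrt{\mu/L}))$ using only a retraction. It needs no exponential map, parallel transport or curvature bound, and it need not know the metric in which the objective is convex. It applies whenever the coordinate Hessian satisfies $-(\sigma+B|\nabla f|)I\preceq\nabla^2f\preceq LI$. For this non-convex class and small $\varepsilon$, we show that the deterministic complexity of finding an $\varepsilon$-stationary point is $\Theta(\Delta\sqrt{L(\sigma+B\varepsilon)}/\varepsilon^2)$, where $\Delta$ is the initial gap. The method keeps momentum on logarithmically many time scales. We also prove that Nesterov's scheme misses the rate $O(1/k^2)$ on this class for every momentum schedule and restart rule.

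## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal M} f(x),\tag{1}$$

where $\mathcal M$ is a smooth manifold and $f$ is geodesically convex ($G$-convex) for some Riemannian metric $\varrho$. In Euclidean space, Nesterov's scheme [2]

$$x_k=y_{k-1}-\eta\nabla f(y_{k-1}),\qquad y_k=x_k+\tau_k(x_k-x_{k-1}),\qquad y_0=x_0,\tag{2}$$

with $\eta=1/L$ and suitable $\tau_k\in[0,1]$, is optimal for smooth convex problems.

Liu et al. [1] replaced the extrapolation in (2) by an equation involving parallel transport. They derived the Euclidean rates, improving those of Riemannian gradient descent (RGD) [3]. Their equation contains the gradient at the unknown point, and its tractability was questioned in [4]. Indeed, in Euclidean space its strongly convex version is a proximal step with step-size of order $1/\sqrt{\mu L}$.

Explicit accelerated methods followed [4–9]. They use exact geodesic operations, and their constants depend on sectional curvature bounds. Some geometric cost is unavoidable: on a hyperbolic ball of radius $D$, first-order methods need $\tilde\Omega(D)$ queries [10–12]. Guarantees with retractions are known for nonsmooth $G$-convex problems [13]. Convexity after an unknown change of variables, which is the flat case of our setting, was studied without acceleration in [15].

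### 1.1 Motivation and Challenges

The proofs in [1] have an unusual feature. They handle the minimizer by bounding the optimality gap with the gradient norm, and otherwise they use convexity only between $y_k$ and $x_k$. Gradient domination alone does not permit acceleration [16], so this local convexity matters.

In coordinates with Christoffel symbols bounded by $B$, local convexity implies

$$\nabla^2f\succeq-B|\nabla f|\,I.\tag{3}$$

Neither (3) nor gradient domination mentions geodesics or curvature. We ask whether these two properties suffice for an *explicit* accelerated method. This also addresses two directions proposed in [1], namely retractions and non-convex objectives.

The difficulty is that (3) is weakest where an accelerated method makes its queries. During $n$ steps, the queried gradients can exceed the average slope by a factor $\sqrt n$. Their tangent planes are then far from being lower bounds on $f$.

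### 1.2 Contributions

- We give an explicit method with Nesterov's rates under (3) and gradient domination (Theorems 1 and 2). To our knowledge, it is the first globally accelerated method for $G$-convex problems that uses only retractions and assumes no curvature bound.
- We determine the complexity of finding stationary points in this class, with no logarithmic gap (Theorems 3 and 4). Under (3) it is $\Theta(\Delta\sqrt{LB}\,\varepsilon^{-3/2})$. The same construction shows that the leading terms in Theorems 1 and 2 are optimal for the class.
- We prove that on this class no choice of $\tau_k\in[0,1]$ in (2) guarantees a rate better than $k^{-40/21}$ (Theorem 5).

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(z,r)$ for a closed ball. The symbols $c,C,\lesssim,O(\cdot)$ involve absolute constants only, so no bound depends on the dimension. Let $f_\star=\inf f>-\infty$ and $\Delta=f(x_0)-f_\star$.

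**Assumption 1.** There are $L,B>0$ and $\sigma\ge0$ with the following property. For every $x$ with $f(x)\le f(x_0)$, we are given a diffeomorphism $R_x$ from the open Euclidean ball of radius $1/B$ onto a neighborhood of $x$, with $R_x(0)=x$. The function $F_x=f\circ R_x$ has a Lipschitz gradient, and almost everywhere

$$-(\sigma+B|\nabla F_x|)I\preceq\nabla^2F_x\preceq LI.$$

A *query* returns $F_x(u)$ and $\nabla F_x(u)$. In Euclidean space we take $R_x(u)=x+u$. We use two forms of gradient domination, each required wherever $F_x(u)\le f(x_0)$:

$$F_x(u)-f_\star\le|\nabla F_x(u)|^2/(2\mu),\tag{4}$$

$$F_x(u)-f_\star\le D\,|\nabla F_x(u)|.\tag{5}$$

**Property 1.** *Let $f\in C^2$ be $G$-convex for a complete metric $\varrho$, with minimizer $x_\star$. Suppose that in the charts $\|v\|_\varrho\ge|v|$ and the Christoffel symbols satisfy $|\Gamma(v,v)|\le B|v|^2$. Then:*

1. *The lower Hessian bound of Assumption 1 holds with $\sigma=0$.*
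2. *Inequality (5) holds if $d(x,x_\star)\le D$ whenever $f(x)\le f(x_0)$.*
3. *Inequality (4) holds if $f$ is $\mu$-strongly $G$-convex.*

*Proof.* The first claim follows from $\nabla^2F_x(v,v)=\operatorname{Hess}f(v,v)+\langle\nabla F_x,\Gamma(v,v)\rangle$. Convexity along a geodesic of length $d$ to $x_\star$ gives $f-f_\star\le d\,\|\operatorname{grad}f\|_\varrho-\mu d^2/2$, with $\mu=0$ in the general case. Finally, $\|\operatorname{grad}f\|_\varrho\le|\nabla F_x|$. ∎

On a compact sublevel set, every smooth retraction supplies such charts for some $B$ and $L$, after $\varrho$ is multiplied by a constant. Note that $L$ is the smoothness in the charts, so it includes the term $\langle\nabla F_x,\Gamma\rangle$. Curvature involves derivatives of $\Gamma$ and can be arbitrarily large for fixed $B$.

There is also a converse. Away from critical points, (3) says that $f$ is convex along the geodesics of the connection $\Gamma(v,v)=-B|v|^2\nabla f/|\nabla f|$.

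## 3 An Accelerated Method with Multi-scale Momentum

### 3.1 One Epoch

An epoch runs for $n=2^J$ steps in a single chart and tries to decrease the objective by $\theta=L\rho^2/n^2$. For $0\le j\le J$, put

$$\omega_j=2^j/n,\qquad \beta_j=1-\omega_j,\qquad c_j=2^{-j/8}\Big/\sum_{i=0}^J2^{-i/8}.$$

**Algorithm 1** Epoch$(F,L,\rho,n)$

**Initialize:** $z_0=0$, $m_{j,0}=0$ for all $j$, $\eta=1/(2L)$, $\theta=L\rho^2/n^2$.

For $t=1,\dots,n$:

1. $y_t=z_{t-1}-\eta\sum_jc_j\beta_jm_{j,t-1}$ and $g_t=\nabla F(y_t)$.
2. $z_t=y_t-\min\{\eta,\,3\rho/(n|g_t|)\}\,g_t$.
3. $m_{j,t}=\beta_jm_{j,t-1}+g_t$ for all $j$.
4. If $F(z_t)\le F(0)-\theta$, **return** $z_t$.

If no point has been returned, report **failure**.

Combining several momentum buffers is the aggregated momentum of Lucas et al. [18]. Running momentum inside one tangent space follows [14]. The weights $c_j$ and the analysis across scales are the new ingredients.

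### 3.2 The Outer Loop

**Algorithm 2** Accelerated method for $G$-convex optimization

**Input:** $x_0$, $L$, $B$, $D$, and $N$ (a power of two, or $\infty$).

**Initialize:** $x=x_0$, $n=1$, $\rho=\min\{D,1/(128B)\}$.

Repeat:

1. Run Epoch$(F_x,L,\rho,n)$.
2. If it returns $z$, set $x\leftarrow R_x(z)$.
3. If it fails, double $n$ when $n<N$, and otherwise halve $\rho$.

### 3.3 Key Lemmas

**Lemma 1.** *Under Assumption 1, the function $F=F_x$ satisfies, for all $z,u\in\mathbb B(0,1/(8B))$,*

$$-8(\sigma+B|\nabla F(z)|)\,|u-z|^2\le F(u)-F(z)-\langle\nabla F(z),u-z\rangle\le\tfrac L2|u-z|^2.\tag{6}$$

The left inequality is a quantitative form of Poliquin's primal-lower-nice property [17]. The next lemma is our main tool.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $F$ satisfy (6) on $\mathbb B(0,4\rho)$, where $128B\rho\le1$ and $128\sigma n^2\le L$. Then Algorithm 1 stays in this ball. If it fails, then*

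$$F(u)\ge F(0)-C_0\theta\qquad\text{for all }|u|\le\rho.$$

The idea is to trust each tangent plane only on a tiny ball. Averaging tangent planes over a longer time reduces their slope, and a plane of smaller slope can be trusted on a larger ball. Buffer $j$ supplies the damping needed at time scale $n2^{-j}$, and the errors are summable over $j$. All remaining proofs are in the Supplementary Materials.

## 4 Convergence Analysis

Throughout this section Assumption 1 holds, and $\zeta=1+BD$.

**Theorem 1** (Strongly $G$-convex). *Suppose that $\sigma=0$, (4) holds, $\kappa=L/\mu\ge1$ and $\Delta\le\mu D^2$. Let $N$ be the least power of two with $N\ge\sqrt\kappa$. Then Algorithm 2 reaches $f(x)-f_\star\le\varepsilon$ within*

$$O\Big(\zeta+\sqrt{\zeta\kappa}+\sqrt\kappa\,\log(2+\mu D^2/\varepsilon)\Big)\quad\text{queries.}$$

**Theorem 2** (General $G$-convex). *Suppose that $\sigma=0$ and (5) holds. Then Algorithm 2 with $N=\infty$ reaches $f(x)-f_\star\le\varepsilon$ within*

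$$O\Big(\sqrt{\zeta LD^2/\varepsilon}+\zeta\log\big(2+\zeta\Delta/(LD^2)\big)\Big)\quad\text{queries.}$$

Thus, after an initial phase independent of $\varepsilon$, the error is $O(\zeta LD^2/k^2)$. On hyperbolic space of curvature $-1$, normal coordinates give $B=O(1)$. Then $\zeta$ has the order of the usual curvature factor, written $\zeta_K$ in Table 1.

Table 1: Leading terms of the iteration counts.

| Method | Requires | Strongly $G$-convex | $G$-convex |
|---|---|---|---|
| Liu et al. [1] | geodesic operations, implicit solves | $\sqrt\kappa\log\frac1\varepsilon$ | $\sqrt{LD^2/\varepsilon}$ |
| Kim–Yang [7], as tuned in [12] | geodesic operations, curvature bounds, bounded iterates | $\sqrt{\zeta_K\kappa}\log\frac1\varepsilon$ | $\tilde O(\sqrt{\zeta_KLD^2/\varepsilon})$ |
| Algorithm 2 | a retraction, the bound $B$ | $\sqrt{\zeta\kappa}+\sqrt\kappa\log\frac1\varepsilon$ | $\sqrt{\zeta LD^2/\varepsilon}$ |

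The next result needs no gradient domination.

**Theorem 3** (Non-convex). *Suppose that $\varepsilon\le B\Delta$ and $\sigma+B\varepsilon\le L$. A deterministic method built from Algorithm 1 finds $x,u$ with $|\nabla F_x(u)|\le\varepsilon$ within*

$$O\Big(\Delta\sqrt{L(\sigma+B\varepsilon)}\,\big/\,\varepsilon^2\Big)\quad\text{queries.}$$

Carmon et al. [19] obtained $\tilde O(\Delta\sqrt{L\sigma}/\varepsilon^2)$ when $\nabla^2f\succeq-\sigma I$ everywhere. Theorem 3 pays only for the negative eigenvalues allowed where the gradient has size $\varepsilon$.

**Theorem 4** (Optimality). *For all integers $n,K\ge2$ and every deterministic first-order method, there is a smooth $f$ on a Euclidean space such that:*

1. *Assumption 1 holds with $(L,B,\sigma)=(C,C/\sqrt n,0)$, and also with $(C,B,C/n^2)$ for every $B>0$.*
2. *$\Delta\le CK/n$, and (4) and (5) hold with $1/\mu=CKn^2$ and $D=CK\sqrt n$.*
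3. *Each of the first $\lfloor K/2\rfloor n$ queries has $f-f_\star\ge K/(2n)$ and $|\nabla f|>n^{-3/2}/10$.*

For these instances $\zeta$ has order $K$. At the stated accuracies, each of

$$\sqrt{\zeta\kappa},\qquad\sqrt{\zeta LD^2/\varepsilon},\qquad\Delta\sqrt{L(\sigma+B\varepsilon)}/\varepsilon^2$$

has order $Kn$. Rescaling the variable and the function supplies two more free parameters, so none of these terms can be improved. In particular, Theorem 3 is tight whenever $B\Delta/\varepsilon$ and $L/(\sigma+B\varepsilon)$ exceed an absolute constant. The term $\sqrt\kappa\log(1/\varepsilon)$ is already necessary for quadratics [2].

**Theorem 5** (One momentum is not enough). *For arbitrarily large $k$ there is a function on a Euclidean space that satisfies Assumption 1 and (5) with $L=1$, $\sigma=0$ and $B=D=C$, and has the following property. For every sequence $\tau_j\in[0,1]$, scheme (2) with $\eta=1/L$ satisfies*

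$$\min_{j\le k}f(x_j)-f_\star\ge c\,k^{-40/21}.$$

The sequence may depend on $f$, so adaptive momentum restarts are covered. On the same functions Algorithm 2 has error $O(1/k^2)$.

Theorems 4 and 5 concern the class defined by Assumption 1. We do not claim that the connections making their instances convex are Levi-Civita connections.

## 5 Application for Positive Definite Matrices

Let $X=AA^T\succ0$. For symmetric $S$ with Frobenius norm $|S|<1$, use the linear chart

$$R_X(S)=A(I+S/2)A^T.$$

Geodesics of the affine-invariant metric satisfy $S''=\frac12S'(I+S/2)^{-1}S'$, so $B=1$ in every dimension. Also $|V|/3\le\|V\|_\varrho\le|V|$, so Property 1 applies to $9\varrho$. The chart gradient is $\frac12A^T\nabla f\,A$. Apart from evaluating $f$ and $\nabla f$, the method needs only matrix sums, products and one Cholesky factorization per epoch.

For example, the Karcher objective of [1] is $1$-strongly $G$-convex. Suppose the data have diameter $\Omega$ and we start at a data point. Every chart point is then within $2\Omega+1$ of all the data. Since $\operatorname{Hess}\frac12d^2\preceq1+d$, we may take $L=4\Omega+3$, $\mu=1/9$ and $D=3\Omega$. Theorem 1 gives $O(1+\Omega+\sqrt{1+\Omega}\,\log(2+\Omega^2/\varepsilon))$ queries.

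## 6 Conclusions

Gradient domination and inequality (3), the two properties behind the analysis in [1], suffice for explicit acceleration. The method needs one number from the geometry and none of its operations. Nesterov's linear extrapolation is provably insufficient on this class, while a linear combination of momenta on many time scales is optimal.

We have not optimized the constants or run experiments. Extensions to nonsmooth regularizers and stochastic gradients are left open.

# Supplementary Materials

## A Proof of Lemma 1

The upper bound is standard. For the lower bound we may assume that $F$ is smooth. Indeed, $\nabla F$ is Lipschitz, so mollification preserves the Hessian inequality on a slightly smaller ball, up to an arbitrarily small increase of $\sigma$.

Let $h=|u-z|\le1/(4B)$ and $a>0$. For $|v|\le2h$, solve

$$\gamma''=B|\gamma'|^2\frac{\nabla F(\gamma)}{\sqrt{|\nabla F(\gamma)|^2+a^2}},\qquad\gamma(0)=z,\quad\gamma'(0)=v.$$

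Since $|\gamma''|\le B|\gamma'|^2$, for $0\le s\le1$ we have

$$|\gamma'(s)|\le\frac{|v|}{1-B|v|s}\le4h,\qquad|\gamma(s)-z-sv|\le B|v|^2\le4Bh^2\le h.$$

In particular, $\gamma$ stays in $\mathbb B(0,7/(8B))$. The continuous map $v\mapsto v+u-\gamma(1)$ sends $\mathbb B(0,2h)$ into itself. Brouwer's theorem gives $v$ with $\gamma(1)=u$, and then $|v-(u-z)|\le4Bh^2$.

Using $t^2/\sqrt{t^2+a^2}\ge t-a$, we obtain

$$(F\circ\gamma)''\ge-(\sigma+Ba)|\gamma'|^2\ge-16(\sigma+Ba)h^2.$$

Hence $F(u)\ge F(z)+\langle\nabla F(z),v\rangle-8(\sigma+Ba)h^2$. Replace $v$ by $u-z$, at a cost of $4B|\nabla F(z)|h^2$, and let $a\to0$. ∎

## B Proof of Lemma 2

Replace $F$ by $(F(\rho\,\cdot)-F(0))/\theta$. The algorithm is invariant under this change. Now $\rho=\theta=1$, $F(0)=0$, $L=n^2$, $\eta=1/(2n^2)$, and on $\mathbb B(0,4)$

$$F(u)\ge F(z)+\langle\nabla F(z),u-z\rangle-\tfrac1{16}(1+|\nabla F(z)|)|u-z|^2.\tag{7}$$

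Write $F_t=F(z_t)$, and note that $1/c_j\lesssim2^{j/8}$.

**Step 1: energy.** We use a Hamiltonian argument as in [21]. Define

$$K_t=\tfrac\eta2\sum_jc_j|m_{j,t}|^2,\qquad A_t=\tfrac\eta2\sum_jc_j\omega_j|m_{j,t}|^2\ge K_t/n.$$

We claim that if the epoch has not returned in steps $1,\dots,t$, then all these steps used the step-size $\eta$, and

$$F_t+K_t+\sum_{s\le t}\big(\tfrac12A_{s-1}+\tfrac\eta4|g_s|^2\big)\le0.\tag{8}$$

Since $F_t>-1$, the claim gives $K_t<1$. By Jensen's inequality it also gives

$$z_t-z_{t-1}=-\eta\sum_jc_jm_{j,t},\qquad|z_t-z_{t-1}|\le1/n.\tag{9}$$

Assume the claim up to $t-1$, and put $w=y_t-z_{t-1}$. Then $|w|^2\le K_{t-1}/n^2$, so $|y_t|\le1$ and $|z_t|\le4$. By (7),

$$F(y_t)\le F_{t-1}+\langle g_t,w\rangle+\tfrac1{16}(1+|g_t|)|w|^2.$$

If $|g_t|>6n$, the gradient step has length $3/n$ and decreases $F$ by at least $9|g_t|/(4n)$. Then $F_t\le-|g_t|/n<-1$, and the epoch returns.

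Otherwise the step-size is $\eta$, and $F_t\le F(y_t)-\frac34\eta|g_t|^2$. The error term above is at most $7K_{t-1}/(16n)\le A_{t-1}/2$. Expanding the squares and using $\beta_j^2\le1-\omega_j$ gives

$$K_t\le K_{t-1}-A_{t-1}-\langle g_t,w\rangle+\tfrac\eta2|g_t|^2.$$

Adding these inequalities proves (8).

From now on suppose that the epoch fails. A bar denotes an average over $t=1,\dots,n$. Put

$$H_{j,t}=|m_{j,t}|^2+\omega_j\sum_{s\le t}|m_{j,s}|^2,\qquad q_{j,t}=\omega_jm_{j,t}.$$

By (8) and the Cauchy–Schwarz inequality,

$$\eta\sum_jc_jH_{j,t}\le8,\qquad Q_j:=\overline{|q_j|}\le\sqrt{16\cdot2^j/c_j}\lesssim2^{9j/16}.\tag{10}$$

**Step 2: averaged tangent planes.** Let $T_t(u)=F(y_t)+\langle g_t,u-y_t\rangle$, and define

$$\varphi_{j,0}=0,\qquad\varphi_{j,t}=\beta_j\varphi_{j,t-1}+\omega_j(T_t-F),\qquad\delta_{j,t}=-\varphi_{j,t}(z_t).$$

Thus $\varphi_{j,t}$ is an affine function with gradient $q_{j,t}$, minus $W_{j,t}F$, where $W_{j,t}=1-\beta_j^t$. We show that

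$$\overline{\delta_j}\le C2^{-7j/8}.\tag{11}$$

By (9) and $(F-T_t)(z_t)\le\eta|g_t|^2/4$, we have $\delta_{j,t}\le\beta_j\delta_{j,t-1}+b_t$, where

$$b_t=\beta_jW_{j,t-1}(F_t-F_{t-1})+\beta_j\eta\sum_ic_i\,\omega_j\langle m_{j,t-1},m_{i,t}\rangle+\tfrac14\omega_j\eta|g_t|^2.$$

We bound the partial sums of the three terms from above. For the first,

$$\sum_{s\le t}W_{j,s-1}(F_s-F_{s-1})=\sum_{s<t}(W_{j,s}-W_{j,s-1})(F_t-F_s)\le1.$$

The third term sums to at most $1$ by (8). For the second, we claim that

$$\omega_j\sum_{s\le t}\langle m_{j,s-1},m_{i,s}\rangle\le3(H_{i,t}+H_{j,t}).\tag{12}$$

If $\omega_i\ge\omega_j$, this follows from $2\langle a,b\rangle\le|a|^2+|b|^2$. Otherwise put $d_s=m_{i,s}-m_{j,s}$. Then $d_s-d_{s-1}=\omega_jm_{j,s-1}-\omega_im_{i,s-1}$, so

$$\omega_j\langle m_{j,s-1},m_{i,s}\rangle=\omega_j\langle m_{j,s-1},m_{j,s}\rangle+\langle d_s-d_{s-1},d_s\rangle+\omega_i\langle m_{i,s-1},d_s\rangle.$$

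The middle terms sum to $\frac12|d_t|^2+\frac12\sum_s|d_s-d_{s-1}|^2\le H_{i,t}+H_{j,t}$. The other two sums are at most $H_{j,t}$ and $\frac32H_{i,t}+\frac12H_{j,t}$. This proves (12).

By (10), every partial sum of $b_t$ is at most $C/c_j$. Therefore

$$\sum_{t\le n}\delta_{j,t}\le\sum_{i=0}^{n-1}\beta_j^i\sum_{s\le n-i}b_s\le\frac C{c_j\omega_j},$$

which is (11).

**Step 3: extending a bound beyond a ball.** Let $r_j=2\cdot2^{-3j/4}$, and define

$$E_{j,t}=\max\Big\{0,\max_{\mathbb B(z_t,r_j)}\varphi_{j,t}\Big\},\qquad\nu_{j,t}=(1+r_j)\frac{E_{j,t}+\delta_{j,t}}{r_j}+(1+|q_{j,t}|)r_j\ge0.$$

Drop the indices. We claim that if $R\ge r$, $|u|\le4$ and $|u-z|\le R$, then

$$\varphi(u)\le E+\nu(R-r)+(1+|q|+\nu)R^2.\tag{13}$$

Let $p$ maximize $\varphi$ on $\mathbb B(z,r)$. Then $\nabla\varphi(p)=a(p-z)/r$ with $a\ge0$, and $a=0$ unless $|p-z|=r$. Since $W\nabla F(p)=q-\nabla\varphi(p)$ and $0\le W\le1$, inequality (7) at $p$ gives

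$$\varphi(u)\le E+a(|u-z|-r)+\tfrac1{16}(1+|q|+a)|u-p|^2.$$

Taking $u=z$ yields $a(1-r/16)\le(E+\delta)/r+(1+|q|)r/16$, so $a\le\nu$. For general $u$ we have $|u-p|\le2R$, and (13) follows.

**Step 4: induction over scales.** Put $e_j=\overline{E_j}/r_j$. At the finest scale, $\varphi_{J,t}=T_t-F$, $q_{J,t}=g_t$ and $|z_t-y_t|\le3/n\lesssim r_J$. By (7) and (10),

$$e_J\lesssim(1+Q_J)r_J\lesssim1.$$

Now let $j<J$. Since $\omega_{j+1}=2\omega_j$, comparing generating functions gives

$$\varphi_{j,t}=\sum_{i=0}^{t-1}P_i\,\varphi_{j+1,t-i},\qquad P_0=\tfrac12,\quad P_i=\tfrac12\omega_j\beta_j^{i-1}\ \ (i\ge1).$$

Summed over all $i\ge0$, these weights satisfy $\sum P_i=1$, $\sum P_i\,i/n\le2^{-j}$ and $\sum P_i(i/n)^2\le4^{-j}$.

If $u\in\mathbb B(z_t,r_j)$, then $|u-z_{t-i}|\le r_j+i/n$ by (9). Apply (13) to $\varphi_{j+1,t-i}$ with this value of $R$. All the resulting terms are nonnegative, so averaging over $t$ gives

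$$\overline{E_j}\le\overline{E_{j+1}}+\overline{\nu_{j+1}}\,(r_j-r_{j+1}+2^{-j})+C\big(1+Q_{j+1}+\overline{\nu_{j+1}}\big)r_j^2.$$

By (10) and (11), both $e_{j+1}$ and $\overline{\nu_{j+1}}$ are at most $(1+r_{j+1})e_{j+1}+C2^{-j/8}$. Substituting this bound and dividing by $r_j$, we get

$$e_j\le(1+C2^{-j/4})\,e_{j+1}+C2^{-j/8}.$$

The product of the factors and the sum of the errors both converge. Hence $e_0\le C$, uniformly in $J$.

**Step 5: conclusion.** Let $|u|\le1$ and $F(u)\le-1$. Then $|u-z_t|\le2=r_0$, so $\varphi_{0,t}(u)\le E_{0,t}$. This implies

$$W_{0,t}(-1-F(u))\le W_{0,t}(F_t-F(u))\le E_{0,t}+\delta_{0,t}+2|q_{0,t}|.$$

By concavity in $t$, $W_{0,t}\ge(1-e^{-1})t/n$, so $\overline{W_0}\ge1/4$. The right side has bounded average by (10), (11) and Step 4. Thus $F(u)\ge-C_0$. ∎

## C Proofs of Theorems 1 and 2

Suppose that an epoch with parameters $\rho',n',\theta'$ fails at $x$. By Lemma 2, a minimizer $p$ of $F_x+(2C_0\theta'/\rho')|\cdot|$ on $\mathbb B(0,\rho')$ is interior. It satisfies

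$$f(x)-C_0\theta'\le F_x(p)\le f(x),\qquad|\nabla F_x(p)|\le2C_0\theta'/\rho'.$$

Applying gradient domination at $p$ gives

$$f(x)-f_\star\lesssim\theta'(1+\kappa/n'^2)\ \text{ under (4)},\qquad f(x)-f_\star\lesssim\theta'(1+D/\rho')\ \text{ under (5)}.\tag{14}$$

Let $\rho$ be the initial radius, so that $D/\rho$ has order $\zeta$. *Stage $i$* consists of the epochs after the $i$-th failure, up to and including the next failure. Its parameters are $n_i=\min\{2^i,N\}$ and $\theta_i=L\rho^24^{-i}$.

In stage $0$, an epoch is one step along $g=\nabla F_x(0)$. This step decreases $F_x$ by at least $\frac34|g|\min\{|g|/(2L),3\rho\}$. Considering $|g|\ge L\rho$ and $|g|<L\rho$ separately, we see that each success decreases $f$ by at least

$$\max\{L\rho^2,\ \tfrac38\rho|g|\}.\tag{15}$$

*Proof of Theorem 1.* By (4) and (15), each success in stage $0$ reduces $\sqrt{f-f_\star}$ by at least $c\rho\sqrt\mu$. This stage therefore costs $O(\zeta)$.

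For $1<2^i\le N$, inequality (14) and $\Delta\le\mu D^2$ show that stage $i$ has $O(1+\min\{\kappa4^{-i},\zeta^24^i/\kappa\})$ epochs. These stages cost at most a constant times

$$\sum_{2^i\le N}\big(2^i+\min\{\kappa2^{-i},\ \zeta^28^i/\kappa\}\big)\lesssim\sqrt\kappa+\sqrt{\zeta\kappa},$$

because the two geometric sequences cross at $2^i=\sqrt{\kappa/\zeta}$.

By (14), each later stage has $O(1)$ epochs, costs $O(\sqrt\kappa)$, and ends with gap $O(\theta_i)$. Since $\theta_i\le\mu D^2(N/2^i)^2$, we need $O(\log(2+\mu D^2/\varepsilon))$ such stages. ∎

*Proof of Theorem 2.* By (5) and (15), each success in stage $0$ multiplies the gap by at most $1-3\rho/(8D)$. Once the gap is below $L\rho D$, at most $D/\rho$ successes remain. This gives the logarithmic term.

By (14), stage $i$ ends with gap $O(\theta_iD/\rho)=O(L\rho D4^{-i})$. Hence stage $i\ge1$ has $O(\zeta)$ epochs and costs $O(\zeta2^i)$. Summing up to $2^i=O(\sqrt{L\rho D/\varepsilon})$ gives $O(\sqrt{\zeta LD^2/\varepsilon})$. ∎

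## D Proof of Theorem 3

Put $\sigma'=\sigma+B\varepsilon$. Let $n_*$ be the least power of two with $n_*^2\ge32C_0$, and put $L'=128n_*^2L$. Let $n_0\ge n_*$ be the largest power of two with $128\sigma'n_0^2\le L'$. Define

$$G=\frac{\varepsilon}{32C_0+4n_*},\qquad n_i=\frac{n_0}{2^i},\qquad\rho_i=\frac{Gn_0^2}{8^iL'},\qquad\theta_i=\frac{L'\rho_i^2}{n_i^2}.$$

Then $128B\rho_0\le1$, $\theta_i/\rho_i=2^{-i}G$ and $\theta_{i+1}=\theta_i/16$. All epochs below use $L'$ in place of $L$.

First run epochs with $(\rho_0,n_0)$, moving to the new chart after each success, until one fails at some $x$. Since $\theta_0$ has order $\varepsilon^2/\sigma'$ and $\varepsilon^2/\sigma'\le\Delta$, this costs

$$O\big(n_0(1+\Delta/\theta_0)\big)=O\big(\Delta\sqrt{L\sigma'}/\varepsilon^2\big).$$

We now stay in the chart at $x$ and regularize recursively, following an idea of [22]. Put $F^0=F_x$ and $u_0=0$. While $n_i>n_*$, define

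$$F^{i+1}=F^i+4C_0\theta_i\,|\cdot-u_i|^2/\rho_i^2.$$

Starting at $u_i$, run epochs with $(\rho_{i+1},n_{i+1})$ on translates of $F^{i+1}$ until one fails. Call the center of the failed epoch $u_{i+1}$.

We check by induction that Lemma 2 applies. It gives $F^i\ge F^i(u_i)-C_0\theta_i$ on $\mathbb B(u_i,\rho_i)$. Hence $F^{i+1}(u)\ge F^{i+1}(u_i)$ whenever $\rho_i/2\le|u-u_i|\le\rho_i$. An epoch moves at most $4\rho_{i+1}=\rho_i/2$, and each success strictly decreases $F^{i+1}$. So all centers stay in $\mathbb B(u_i,\rho_i/2)$, there are at most $16C_0$ successes, and the balls $\mathbb B(u_i,\rho_i)$ are nested.

On the current ball, the added quadratics have total gradient at most $16C_0G\le\varepsilon/2$. Their total Hessian is at most $\sum_i8C_0L'/n_i^2\le L'/2$. Thus $F^{i+1}$ satisfies (6) there with $L'$ and $\sigma'$, which closes the induction.

This second phase costs $O(\sum_in_i)=O(n_0)$. The last failed epoch has $n_i=n_*$. Its first step did not return, so $\frac3{8L'}|\nabla F^i(u_i)|^2<\theta_i$. Therefore $|\nabla F^i(u_i)|\le2n_*G\le\varepsilon/2$, and $|\nabla F_x(u_i)|\le\varepsilon$. ∎

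## E Proof of Theorem 4

The construction is in the style of [20]. Fix two smooth nondecreasing functions:

- $\chi$ vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$.
- $\Phi\ge0$ has a compactly supported derivative, with $\Phi'=1$ on $[-1,1]$ and $|\Phi''|\le1/2$.

For blocks $u^1,\dots,u^K\in\mathbb R^{2n}$, write $a_k=u^k_1$ and $p_k=\frac1n\sum_{i>n}u_i^k$, and set $\chi(p_0)=1$. Take $x_0=0$ and

$$f(u)=\sum_{k=1}^K\Big[\frac12\sum_{i<2n}(u^k_{i+1}-u^k_i)^2+\frac1n\Big(\frac{a_k^2}2-\chi(p_{k-1})\Phi(a_k)\Big)\Big].$$

The all-ones vector minimizes every summand, with value $(\frac12-\Phi(1))/n\le-1/n$. Hence $\Delta\le CK/n$.

*Hessian.* Clearly $\nabla^2f\preceq CI$. In a direction $v$, the last term of summand $k$ has second derivative at least

$$\tfrac1n\big(\tfrac12a_k(v)^2-C|a_k(v)p_{k-1}(v)|-Cp_{k-1}(v)^2\big)\ge-\tfrac Cn\,p_{k-1}(v)^2.$$

Since $p_k(v)^2\le|v^k|^2/n$, we get $\nabla^2f\succeq-Cn^{-2}I$. On the convex set $U=\{p_k>1/2\text{ for all }k\}$, the Hessian form is at least

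$$\sum_k\Big[\sum_i(v^k_{i+1}-v^k_i)^2+\frac{a_k(v)^2}{2n}\Big]\ge\frac{|v|^2}{8n^2}.$$

*Small gradients occur only in $U$.* Suppose that $|\nabla f(u)|\le n^{-3/2}/10$. Then any sum of partial derivatives within one block is at least $-0.15/n$. Assume inductively that $\chi(p_{k-1})=1$, and note that the dependence of $f$ on $p_k$ contributes only nonpositive terms.

Summing over block $k$ gives $a_k-\Phi'(a_k)\ge-0.15$, so $a_k\ge0.85$. Summing over the positions after $i$ gives $u^k_{i+1}-u^k_i\ge-0.15/n$. Hence $p_k\ge0.55$, and by induction $u\in U$.

Claim 1 follows from these two facts. For claim 2, use $f-f_\star\le CK/n$ where $|\nabla f|>n^{-3/2}/10$. Elsewhere use $f-f_\star\le4n^2|\nabla f|^2$, which holds on $U$ by strong convexity.

*Queries.* Call a sequence of queries zero-respecting if each query is supported in the union of the supports of the earlier gradients. Such a sequence reveals the first $n$ coordinates of a block one at a time. It cannot enter block $k+1$ while $p_k=0$.

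Let $j=\lfloor K/2\rfloor$. During the first $jn$ queries, $p_j=0$ and all later blocks vanish. These queries lie outside $U$, and their last $K-j$ summands are zero. Claim 3 follows for zero-respecting sequences.

Finally we use the resisting oracle of [20, Part I]. For any deterministic method, any $f$ on $\mathbb R^d$ and any $T$, there is a matrix $V\in\mathbb R^{(d+T)\times d}$ with orthonormal columns with the following property: $V^T$ maps the method's first $T$ queries on $f(V^T\cdot)$ to a zero-respecting sequence for $f$. This composition preserves claims 1–3. ∎

## F Proof of Theorem 5

The function has a chain of funnels. A fast trajectory acquires angular momentum before each funnel, and then lacks the energy to pass its neck.

**Construction.** Let $m$ be a large integer, and put $\ell=1/m$, $n=m^{10}$ and $G=n^{-2}$. Fix the following functions:

- $w$ is smooth and nonincreasing, equal to $2$ on $(-\infty,0.6]$ and to $0$ on $[0.8,\infty)$.
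- $\gamma$ is smooth, takes values in $[0,1]$, is supported in $[0.1,0.5]$, and equals $1$ on $[0.2,0.4]$.
- $h(s)=3/2-s$ for $s\le1$, and $h(s)=(s-2)^2/2$ for $s\ge1$.

For $s\in\mathbb R$ and $z^0,\dots,z^{m-1}\in\mathbb R^2$, define

$$P_i=\big(|z^i|-\ell^2w(ms-i)\big)_+,\qquad f=Gh(s)+\sum_i\Big[\frac{P_i^2}{2n}-G\ell\,\gamma(ms-i)\,z^i_2\Big].$$

Start at $s=0$ and $z^i=(\ell^2,0)$, where $f=3G/2$. *Cell $i$* is the region $i\ell\le s\le(i+1)\ell$. Within it, only summand $i$ depends on $s$.

Using $|z_2^i|\le P_i+2\ell^2$, we find that $f\ge\sum_iP_i^2/(4n)$ everywhere and that $f\ge G/4$ for $s\le1$. In particular $f_\star=0$.

**The assumptions hold.** In cell $i$,

$$|\nabla_{z^i}f|\ge P_i/n-G\ell,\qquad|\partial_sf|\ge G-C\ell(G+P_i/n).$$

Hence $|\nabla f|\ge c(G+P_i/n)$. The second derivatives that are not positive semidefinite are $-P_iw''/n$, $-Gm\gamma''z^i_2$ and the mixed term $-G\gamma'$. Each is $O(G+P_i/n)$. Outside the cells the Hessian is positive semidefinite. So (3) holds with an absolute constant $B\ge1$.

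On the set $Z=\{|z^i|\le2\text{ for all }i\}$, the gradient is Lipschitz and $\nabla^2f\preceq(C/n)I\preceq I/2$. If $f\le2G$, then $P_i\le3n^{-1/2}$, so $Z$ contains the unit neighborhood of $\{f\le2G\}$. Thus Assumption 1 holds.

Inequality (5) holds with $D=C$. For $s\le1$ this is because $|\nabla f|\ge cG$, and for $s\ge1$ it is because $|\nabla f|^2\ge2Gf$.

**Energy.** Put $v_k=x_k-x_{k-1}$, $v_0=0$ and $\mathcal E_k=f(x_k)+|v_k|^2/2$. While $\mathcal E_k\le2G$, Lemma 1 and the upper Hessian bound give, with $g=\nabla f(y_k)$,

$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac14|g|^2+8B|g||v_k|^2\le\mathcal E_k+CG^2.$$

Hence for $k\le n^{3/2}$ we have $\mathcal E_k\le2G$, $|v_k|\le2/n$ and $P_i(x_k)\le3n^{-1/2}$. In particular, $|z^i|\le3\ell^2$ at $y_k$.

The funnels only push $s$ backwards. So the $s$-component $u_k$ of $v_k$ satisfies

$$u_{k+1}\le\tau_ku_k+2G.\tag{16}$$

**A quickly crossed cell is left slowly.** Let $k_i$ be the first $k$ with $s(x_k)\ge i\ell$. We may assume that $k_m\le n^{3/2}$, since otherwise the bound on $k_m$ below already holds. Call cell $i$ *fast* if

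$$k_{i+1}-k_i\le t_0:=\sqrt\ell\,n/10.$$

We claim that $u_{k_{i+1}}\le\sqrt\ell/n$ for every fast cell.

Suppose not. Unroll (16), using $2Gt_0=0.2\sqrt\ell/n$ and $u_k\le2/n$. We find that $u_k>0$ for $k_i\le k\le k_{i+1}$, and that

$$\prod_{k_i\le k<k_{i+1}}\tau_k\ge0.4\sqrt\ell.$$

Let $z_k$ be block $i$ of $x_k$. It equals $(\ell^2,0)$ up to time $k_i$, and

$$z_{k+1}=(1-\alpha_k)\big(z_k+\tau_k(z_k-z_{k-1})\big)+G\ell\gamma_ke_2.$$

Here $\alpha_k\in[0,1/n]$ comes from the wall term $P_i^2/(2n)$, and $\gamma_k=\gamma(ms(y_k)-i)$.

Until $s(y_k)$ first exceeds $(i+0.6)\ell$, the second coordinate is at most $G\ell(t_0+1)^2\le\ell^2$. So the wall is inactive, and the first coordinate remains $\ell^2$. After that time $\gamma_k=0$, because $s(x_k)$ increases and $|y_k-x_k|\le2/n$.

Therefore the angular momentum $M_k=\det(z_{k-1},z_k)$ obeys

$$M_{k+1}=(1-\alpha_k)\tau_kM_k+G\ell^3\gamma_k.$$

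Steps have length at most $2/n$, so $\gamma_k=1$ for at least $\ell n/30$ of them. Also $\prod(1-\alpha_k)\ge1/2$ over the crossing. It follows that

$$M_{k_{i+1}}\ge c\sqrt\ell\cdot\ell n\cdot G\ell^3=c\,\ell^{9/2}/n.$$

At time $k_{i+1}$ the funnel is closed, so $|z_{k_{i+1}}|=P_i\le3n^{-1/2}$. Hence

$$M_{k_{i+1}}\le|z_{k_{i+1}}|\,|v_{k_{i+1}}|\le6\ell^5/n.$$

For large $m$ these two bounds contradict each other, which proves the claim.

**Conclusion.** After a fast cell, (16) shows that the next $t_0$ steps advance $s$ by at most $0.12\ell$. So two consecutive cells cannot both be fast, and

$$k_m\ge\lfloor m/2\rfloor t_0\ge c\,n^{21/20}.$$

Before time $k_m$ we have $f(x_j)\ge G/4=1/(4n^2)$. Taking $k=\lfloor cn^{21/20}\rfloor-1$ proves the theorem. ∎
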